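# Scalable Robust Planning beyond Rectangularity: Anytime Certificates and a Dichotomy for Coupled Mixture Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust online planners whose cost is independent of the state space assume rectangular uncertainty. We ask which couplings between states are compatible with such planning, measuring cost in simulator queries. We consider finite-horizon robust MDPs in which each uncertain state mixes $m$ transition kernels of arbitrary support. Before the episode, nature selects all mixture weights jointly from a known set $\Theta$. We prove that state-independent planning is possible in all such MDPs if and only if $\Theta$ is rectangular up to closed convex hull, or has finite fat-shattering dimension at every scale. Every other set requires $\Omega(\sqrt{|\mathcal S|})$ queries, at a horizon and accuracy that depend only on $\Theta$. Neither convexity nor symmetry is assumed. The positive result comes from a planner for general non-rectangular sets with bounded, computable likelihood ratios and subexponential covering numbers. It maintains high-probability anytime bounds on the optimal robust value and returns a near-optimal history-dependent policy. For mixture uncertainty its query cost is exponential in the horizon, as in nominal planning, and nearly linear in the dimension. In the same model, state-independent evaluation of all history-dependent policies is possible exactly when the dimension is finite at every scale.

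## 1 Introduction

Online planning is attractive because its cost need not depend on the size of the Markov decision process (MDP). Given a simulator, sparse sampling acts near-optimally with a number of queries determined by the horizon, the number of actions and the accuracy (Kearns et al., 2002).

Robust MDPs (RMDPs) protect against an inaccurate simulator by optimizing the worst-case return over a set of models (Iyengar, 2005; Nilim and El Ghaoui, 2005). Most algorithms require this set to be rectangular, so that nature perturbs each state separately. Model errors are often coupled, however. One physical parameter may affect many states, or the total error may be bounded. Replacing such a set by a rectangular one changes the problem and can be very conservative.

Massas and Indelman (2026) project the uncertainty set onto the sampled search tree and bound the effect of the unsampled probability mass. This certifies the value of a fixed policy under any uncertainty set. Two gaps remain. Their optimality certificates need rectangularity, and their bounds tighten only as the tree covers most of the probability mass. It is therefore open which coupled sets permit near-optimal planning at a cost independent of the state space.

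We answer this question for mixture uncertainty, in which each uncertain state combines $m$ kernels and the weights of all states are chosen jointly from a set $\Theta$. State-dependent slip probabilities are the case $m=2$. Call $\Theta$ *thin* if, for each margin, it can vary only a bounded number of weights independently by that margin. Planning scales when $\Theta$ is rectangular or thin, and in no other case.

The obstruction is the following. Under coupling, nature may gain by randomizing over models, and the agent then learns from its history. Nature would like to perturb a state differently according to what the agent has learned, but it must commit to one perturbation per state. The robust value therefore depends on whether different branches of the search tree reach the same states. A small sample cannot detect this.

**Contributions.** All costs below count simulator queries, and nature commits to one model per episode.

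- We derive high-probability fixed-policy certificates for uncertainty sets with bounded, computable likelihood ratios. Their width depends on the covering number of the projected uncertainty set and not on the unsampled mass (Theorem 1).
- When these covering numbers are subexponential, we obtain anytime certificates on the **optimal** robust value and a near-optimal policy, without rectangularity (Theorem 2).
- We prove that planning scales in all mixture RMDPs over $\Theta$ **if and only if** $\Theta$ is rectangular up to closed convex hull, or thin (Theorem 3). For example, one shared scalar error is harmless, and so are independent local errors, but their sum is not.
- In the same model, evaluation of history-dependent policies scales if and only if $\Theta$ is thin (Theorem 4).

## 2 Related Work

Shazman et al. (2025) extend sparse sampling to rectangular total-variation sets and list non-rectangular sets as future work. Dam et al. (2026) analyze robust Monte Carlo tree search with local robust backups. Li et al. (2026) introduce state-rectangular mixture sets on continuous state spaces; our mixture model is theirs with the weights coupled across states. Non-rectangular policy evaluation is NP-hard in general (Wiesemann et al., 2013). Mannor et al. (2012) and Kumar et al. (2025) treat deviation budgets and $\ell_p$ balls in tabular MDPs. Grand-Clément et al. (2024) characterize compatibility with dynamic programming by a simultaneous solvability property, which we adapt as our definition of rectangularity.

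Our planner builds on the reduction of robust planning to Bayes-adaptive planning under a worst-case prior (Sharma et al., 2019; Buening et al., 2023). Sharma et al. prove asymptotic convergence for finitely many models. Li and Zhou (2026) show that entropy regularization makes the Bayes-optimal policy approximately robust, and leave computational methods open. We combine their regularizer with Frank–Wolfe steps (Jaggi, 2013) and prove a rate independent of the numbers of states and models. Uniform importance-sampling bounds over policy classes appear in Peshkin and Mukherjee (2001). Collision arguments and shattering are established tools for lower bounds in property testing (Batu et al., 2013; Blais et al., 2021). The new step in our lower bound embeds a collision problem into *every* set that is neither rectangular nor thin.

## 3 Preliminaries

An RMDP has a finite state space $\mathcal S$, $A\ge2$ actions, horizon $H\ge2$, initial state $s_0$ and rewards $r_t(s,a)\in[0,1]$ for $0\le t<H$. Its uncertainty set $\mathcal P=\{P_\theta:\theta\in\Theta\}$ consists of sequences of transition kernels. Policies are randomized and may depend on the history $h_t=(s_0,a_0,\dots,s_t)$. Let $R(\omega)\in[0,H]$ be the return of a trajectory $\omega$, and let $V^\pi(P)$ be its expectation. Then
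$$
V^{\pi,\mathrm{rob}}=\inf_{P\in\mathcal P}V^\pi(P),\qquad V^{*,\mathrm{rob}}=\sup_\pi V^{\pi,\mathrm{rob}}.
$$
A policy is $\varepsilon$-optimal if $V^{\pi,\mathrm{rob}}\ge V^{*,\mathrm{rob}}-\varepsilon$. We take $\varepsilon\in(0,1]$ and failure probabilities $\delta\in(0,1)$.

**Simulator access.** Let $\mathring P$ be a nominal model with $P\le\Lambda\mathring P$ for all $P\in\mathcal P$. A transition $e=(t,s,a,s')$ has likelihood ratio
$$
\ell_P(e)=P_t(s'\mid s,a)/\mathring P_t(s'\mid s,a)\in[0,\Lambda].
$$
A query $(t,s,a)$ returns the reward, a sample $s'\sim\mathring P_t(\cdot\mid s,a)$ and the function $\theta\mapsto\ell_{P_\theta}(e)$. This function is also available for executed transitions. Simulator answers do not depend on the true model, so the behavior of any planner is a policy.

**Mixture uncertainty.** Fix $m\ge2$, a countable set $I$ of *sites* and a nonempty set $\Theta\subseteq\Delta_m^I$, where $\Delta_m$ is the simplex on $m$ outcomes. In an *RMDP over $\Theta$*, some pairs $(t,s)$ carry a site, and no site is carried twice. If $(t,s)$ carries site $i$, then
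$$
P_{\theta,t}(\cdot\mid s,a)=\sum_{j=1}^m\theta_i(j)\,K_{t,j}(\cdot\mid s,a),
$$
where the $K_{t,j}$ are arbitrary kernels. The remaining rows do not depend on $\theta$. The nominal model uses uniform weights, so $\Lambda=m$. A query reveals the site and the $m$ probabilities of the sampled successor. The planner knows $\Theta$, and learns the kernels, rewards and placement of sites only through queries.

Planning over $\Theta$ is **scalable** if, for all $H,A,\varepsilon$, some planner is $\varepsilon$-optimal in every RMDP over $\Theta$ and uses a number of queries bounded in terms of $\Theta,H,A,\varepsilon$ alone.

**Rectangular and thin sets.** We call $\Theta$ **rectangular** if, for all finite $J\subseteq I$ and all $c_i\in\mathbb R^m$,
$$
\inf_{\theta\in\Theta}\sum_{i\in J}\langle c_i,\theta_i\rangle=\sum_{i\in J}\inf_{\theta\in\Theta}\langle c_i,\theta_i\rangle. \tag{1}
$$
Equivalently, the closed convex hull of each finite projection of $\Theta$ is a product over sites.

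A set of parameters *$\alpha$-shatters* functions $x_1,\dots,x_d$ of $\theta$ if there are thresholds $\tau_l$ with the following property: for every $\sigma\in\{\pm1\}^d$, some $\theta$ in the set satisfies $\sigma_l(x_l(\theta)-\tau_l)\ge\alpha$ for all $l$. The fat-shattering dimension $d_\Theta(\alpha)$ is the supremum of the number of coordinates $\theta_i(j)$ that $\Theta$ can $\alpha$-shatter. We call $\Theta$ **thin** if $d_\Theta(\alpha)<\infty$ for all $\alpha>0$.

## 4 Simplified Robust MDP

Deterministic certificates cannot scale in general. If the root has $S$ equally likely successors with unknown rewards, an always-valid interval has width at least $1-q/S$ after $q$ queries. We therefore allow a failure probability. The constructions of Sections 4–6 apply to general uncertainty sets with the access described above.

### 4.1 Projected Transition Model

Given a policy $\pi$, draw independent trajectories $\omega_1,\dots,\omega_n$ under $\mathring P$. We retain a model only through its likelihood ratios on the sampled transitions, and define
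$$
\widehat V^\pi(P)=\frac1n\sum_{l=1}^nR(\omega_l)\prod_{e\in\omega_l}\ell_P(e),\qquad
\widehat V^{\pi,\mathrm{rob}}=\inf_{P\in\mathcal P}\widehat V^\pi(P). \tag{2}
$$
Massas and Indelman weight each sampled trajectory by its own probability, which leaves a missing mass. The weights in (2) instead make each $\widehat V^\pi(P)$ unbiased.

### 4.2 Projected Uncertainty Set

The projection of $\mathcal P$ onto transitions $e_1,\dots,e_n$ is
$$
\widehat{\mathcal P}=\{(\ell_P(e_1),\dots,\ell_P(e_n)):P\in\mathcal P\}.
$$
The minimization in (2) depends only on such a projection. Let $N(\alpha,n)$ be a known bound such that every projection onto $n$ transitions can be partitioned into at most $N(\alpha,n)$ cells of $\ell_\infty$-diameter at most $\alpha$.

## 5 Anytime Guarantees

### 5.1 Fixed-Policy Guarantees

**Theorem 1 (Fixed-policy bounds).** *Suppose the likelihood ratios are bounded by $\Lambda$. For any policy $\pi$ and any $0<\alpha\le1/H$, with probability at least $1-\delta$,*
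$$
\sup_{P\in\mathcal P}\bigl|\widehat V^\pi(P)-V^\pi(P)\bigr|\le2\alpha H^2+9H\Lambda^H\sqrt{\frac{\log(4N(\alpha,2nH)/\delta)}{n}}.
$$
*In particular, the same bound holds for $|\widehat V^{\pi,\mathrm{rob}}-V^{\pi,\mathrm{rob}}|$.*

Appendix A.1 contains the proof.

### 5.2 Optimality Guarantees

Without rectangularity there is no robust Bellman operator through which to propagate these bounds. We instead solve (2) for a sequence of policies. Set
$$
\eta=\frac{\varepsilon}{11},\quad\lambda=\frac{\eta}{H\log A},\quad\beta=\frac\eta H,\quad M=\frac{2H^3\Lambda^H}{\lambda\beta},\quad\gamma=\frac\eta M,\quad T=\Bigl\lceil\frac{2H}{\gamma\eta}\Bigr\rceil .
$$

**Theorem 2 (Optimal robust value bounds).** *Suppose the likelihood ratios are bounded by $\Lambda$, and let $n$ satisfy*
$$
n\ge324\,H^2\Lambda^{2H}\eta^{-2}\log\!\Bigl(\frac{8T}{\delta}\,N\Bigl(\frac{\eta}{4H^2},2nH\Bigr)\Bigr). \tag{3}
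$$
*With probability at least $1-\delta$, every round $k$ of Algorithm 1 satisfies*
$$
\mathcal L_k\le V^{\pi_k,\mathrm{rob}}\le V^{*,\mathrm{rob}}\le\mathcal U_k,
$$
*and $\mathcal U_k-\mathcal L_k\le\varepsilon$ in some round $k\le T=O(H^6\Lambda^H\varepsilon^{-4}\log A)$. The algorithm uses at most $n\,(HA\Lambda\log(2/\delta)/\varepsilon)^{O(H)}$ queries. Executing the returned policy uses $(HA\Lambda/\varepsilon)^{O(H)}$ queries.*

Appendix A.2 contains the proof. Condition (3) can be met whenever $\log N(\alpha,n)=o(n)$ for each $\alpha$.

**Corollary 1 (Thin sets).** *Let $\Theta\subseteq\Delta_m^I$ be thin and put $d=d_\Theta(\varepsilon/(352mH^2))$. In every RMDP over $\Theta$,*
$$
(1+d)\log^2(2+d)\cdot\bigl(HAm\log(2/\delta)/\varepsilon\bigr)^{O(H)}
$$
*queries suffice, with probability at least $1-\delta$, to find a certified $\varepsilon$-optimal policy or to estimate the robust value of a given policy within $\varepsilon$.*

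Appendix A.5 contains the proof. Exponential dependence on $H$ is necessary even without model uncertainty (Kearns et al., 2002).

## 6 Algorithm

The planner maintains a prior over the worst-case models found so far. Call a prior *admissible* if it has the form $\mu=\beta[\mathring P]+(1-\beta)\tilde\mu$, where $[P]$ is a point mass and $\tilde\mu$ is finitely supported on $\mathcal P$. The likelihood ratio of a history under $\mu$ is
$$
Z_\mu(h)=\sum_P\mu(P)\prod_{e\in h}\ell_P(e)\in[\beta,\Lambda^H].
$$
For a history $h$ ending in state $s$ at time $t$, define
$$
\begin{aligned}
Q_\mu(h,a)&=r_t(s,a)+\mathbb E_{s'\sim\mathring P_t(\cdot\mid s,a)}\Bigl[\frac{Z_\mu(h,a,s')}{Z_\mu(h)}\,W_\mu(h,a,s')\Bigr],\\
W_\mu(h)&=\lambda\log\sum_a e^{Q_\mu(h,a)/\lambda},\qquad W_\mu(h_H)=0.
\end{aligned} \tag{4}
$$
Write $\Phi(\mu)=W_\mu(h_0)$ and $\pi_\mu(a\mid h)\propto e^{Q_\mu(h,a)/\lambda}$.

The implementable version of $\pi_\mu$ is the policy $\hat\pi_\mu$. At history $h$, it estimates $Q_\mu(h,\cdot)$ by sparse sampling with fresh samples, to accuracy $\lambda\eta/H^2$ and with failure probability $\eta/(2H^2)$. It then draws an action from the corresponding softmax distribution.

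> **Algorithm 1: Projected Prior Search**
>
> Choose any $P^{(0)}\in\mathcal P$ and set $\mu_1=\beta[\mathring P]+(1-\beta)[P^{(0)}]$. For $k=1,\dots,T$:
>
> 1. Set $\pi_k=\hat\pi_{\mu_k}$ and sample $n$ nominal trajectories with it.
> 2. Find $P^{(k)}\in\mathcal P$ with $\widehat V^{\pi_k}(P^{(k)})\le\widehat V^{\pi_k,\mathrm{rob}}+\eta$. Set $\mathcal L_k=\widehat V^{\pi_k}(P^{(k)})-2\eta$.
> 3. Estimate $\Phi(\mu_k)$ by sparse sampling, to accuracy $\eta$ and with failure probability $\delta/(2T)$. Set $\mathcal U_k$ to the estimate plus $2\eta$.
> 4. If $\mathcal U_k-\mathcal L_k\le\varepsilon$ or $k=T$, return $\pi_k$ and $[\mathcal L_k,\mathcal U_k]$.
> 5. Set $\nu_k=\beta[\mathring P]+(1-\beta)[P^{(k)}]$ and $\mu_{k+1}=(1-\gamma)\mu_k+\gamma\nu_k$.

The returned prior is kept for the whole episode. Step 2 is the only optimization over $\mathcal P$. It needs no further queries, although it may be computationally hard.

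## 7 Results

Our main result is that, for mixture uncertainty, dynamic programming and Algorithm 1 together cover every scalable case.

**Theorem 3 (Planning dichotomy).** *Let $\Theta\subseteq\Delta_m^I$ be any nonempty set. Planning over $\Theta$ is scalable if and only if $\Theta$ is rectangular in the sense of (1), or thin.*

*If $\Theta$ is neither, there are $H_0$ and $\varepsilon_0>0$, depending only on $\Theta$, such that the following holds for all large $S$. Consider the RMDPs over $\Theta$ with horizon $H_0$, two actions and at most $S$ states. Any planner that is $\varepsilon_0$-optimal on all of them needs at least $\sqrt S/5$ queries in the worst case. So does any algorithm that estimates $V^{*,\mathrm{rob}}$ within $\varepsilon_0$ with probability $3/4$. This holds even if each query returns the entire transition row as a function of $\theta$.*

Appendix A.6 contains the proof. For policy evaluation, the rectangular alternative disappears.

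**Theorem 4 (Evaluation).** *Suppose $n\ge4$ and $d_\Theta(\alpha)\ge2nm\lceil1/\alpha\rceil$. Estimating the robust value of a known history-dependent policy within $\alpha/10$, with probability $3/4$, requires more than $\sqrt n/2$ queries on RMDPs over $\Theta$ with $H=4$ and $A=2$. Hence all policies can be evaluated at a state-independent cost if and only if $\Theta$ is thin.*

The dependence on $d$ in Corollary 1 is optimal in the worst case, up to logarithms.

**Proposition 1.** *For all large $d$, there is a set $\Theta$ with $m=2$ and $\sup_\alpha d_\Theta(\alpha)\le d$ over which $1/32$-optimal planning with $H=3$ needs $\Omega(d)$ queries.*

**Corollary 2 (Examples).** *Let $I$ be infinite and fix $\mathring\theta\in\Delta_m^I$. For $m=2$, write $x_i=\theta_i(1)$. Planning is scalable over each of the following sets.*

1. *The ball $\|\theta-\mathring\theta\|_p\le\rho$, for any $1\le p<\infty$.*
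2. *The set in which at most $k$ sites differ from $\mathring\theta$.*
3. *Any set with $x_i=\mathring x_i+\langle w,\phi_i\rangle$, where $\|w\|\le\rho$ and the fixed features $\phi_i$ lie in the unit ball of a Hilbert space.*

*It is not scalable over either of the following sets.*

4. *The set of all $x_i=\frac12+u+v_i$ with $|u|\le\rho$ and $|v_i|\le\rho'$, where $\rho,\rho'>0$ and $\rho+\rho'\le\frac12$.*
5. *The average-error ball $\sum_iw_i|x_i-\frac12|\le\rho$, where $w_i>0$, $\sum_iw_i=1$ and $0<\rho<\frac12$.*

Appendices A.9–A.11 contain the proofs. In the fourth example, setting either radius to zero restores scalability.

## 8 Conclusion

For mixture uncertainty, we have determined which couplings between states permit near-optimal robust planning with a state-independent number of queries. Rectangular sets admit dynamic programming, thin sets admit planning through their projected uncertainty sets, and all other sets require $\Omega(\sqrt{|\mathcal S|})$ queries. The classification is worst-case over the MDPs in which a set is used, and it keeps the number of mixture components fixed. It does not cover coupled balls that freely perturb rows of unbounded support. Those sets, and the running time of the projected minimization, are not settled here.

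## A Mathematical Analysis and Proofs

### A.1 Proof of Theorem 1 (Fixed-policy bounds)

Define the following functions of a trajectory, with products taken over its $H$ transitions:
$$
g_P=R\prod\ell_P,\qquad g_P^+=R\prod(\ell_P+\alpha),\qquad g_P^-=R\prod(\ell_P-\alpha)_+ .
$$
They take values in $[0,\Gamma]$, where $\Gamma=3H\Lambda^H$. Under $(\pi,\mathring P)$ we have $\mathbb Eg_P=V^\pi(P)$, and each ratio has conditional mean one. Hence
$$
\mathbb E(g_P^+-g_P)\le H\bigl((1+\alpha)^H-1\bigr)\le2\alpha H^2,\qquad
\mathbb E(g_P-g_P^-)\le H\bigl(1-(1-\alpha)^H\bigr)\le\alpha H^2. \tag{5}
$$

Put $N=N(\alpha,2nH)$ and $u=\Gamma\sqrt{8\log(4N/\delta)/n}$. Let $\widehat{\mathbb E}$ denote the sample mean, and $\widehat{\mathbb E}'$ the mean over $n$ further independent trajectories. For fixed $P$, Chebyshev's inequality gives $\Pr(\widehat{\mathbb E}'g_P^+>\mathbb Eg_P^++u/2)\le\Gamma^2/(nu^2)\le1/2$. Therefore
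$$
\Pr\bigl(\exists P:\widehat{\mathbb E}g_P>\mathbb Eg_P^++u\bigr)\le2\Pr\bigl(\exists P:\widehat{\mathbb E}g_P>\widehat{\mathbb E}'g_P^++u/2\bigr). \tag{6}
$$

Pair the two samples and condition on the unordered pairs. Partition the projection onto their $2nH$ transitions into $N$ cells of diameter at most $\alpha$. For each cell, let $\bar\ell$ be its coordinatewise supremum and put $\bar g=R\prod\bar\ell$. Every $P$ in the cell satisfies $g_P\le\bar g\le g_P^+$ on both samples.

The event on the right of (6) thus implies $\widehat{\mathbb E}\bar g-\widehat{\mathbb E}'\bar g>u/2$ for some cell. The orders within the pairs are independent and uniform, so Hoeffding's inequality bounds (6) by $2Ne^{-nu^2/(8\Gamma^2)}=\delta/2$.

Using coordinatewise infima in the same way gives $\Pr(\exists P:\widehat{\mathbb E}g_P<\mathbb Eg_P^--u)\le\delta/2$. Together with (5) and $3\sqrt8<9$, this proves the theorem. ∎

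### A.2 Proof of Theorem 2 (Optimal robust value bounds)

**Definitions and lemmas.** For a prior $\mu$, let $V^\pi(\mu)=\sum_P\mu(P)V^\pi(P)$. Let $V^\pi_\lambda(\mu)$ be the same value with the bonus $\lambda\,\mathrm{Ent}(\pi(\cdot\mid h_t))$ added at each step, where $\mathrm{Ent}$ is Shannon entropy. Both are linear in $\mu$, and $0\le V_\lambda^\pi-V^\pi\le\eta$.

**Lemma 1 (Sparse sampling).** *Suppose $W$ takes values in $[0,2H]$, vanishes at time $H$, and satisfies*
$$
X_{a,j}(h)=r_t(s,a)+\mathbb E_{s'\sim\mathring P_t(\cdot\mid s,a)}[\ell_{h,a,j}(s')W(h,a,s')],\qquad W(h)=\Psi_h(X(h)),
$$
*for $1\le j\le m'$. Suppose each $\ell_{h,a,j}$ has mean one and values in $[0,\Lambda]$, each $\Psi_h$ is $1$-Lipschitz in $\ell_\infty$, and both can be evaluated from query answers. For $\xi\le1$, the array $X(h)$ can be estimated within $\xi$, with failure probability $\delta$, using $(HA\Lambda\log(2m'/\delta)/\xi)^{O(H)}$ queries.*

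**Lemma 2 (Smoothness in the prior).** *For admissible $\mu$, we have $0\le W_\mu\le2H$ and $\Phi(\mu)=\max_\pi V^\pi_\lambda(\mu)$. For admissible $\mu$ and $\nu$,*
$$
\Phi((1-\gamma)\mu+\gamma\nu)\le(1-\gamma)\Phi(\mu)+\gamma V_\lambda^{\pi_\mu}(\nu)+M\gamma^2 .
$$

We also use the following bound. If $p\propto e^x$ and $p'\propto e^{x+D}$, then Hoeffding's lemma gives
$$
\mathrm{KL}(p\,\|\,p')=\log\mathbb E_pe^{D-\mathbb E_pD}\le\tfrac12\|D\|_\infty^2. \tag{7}
$$

**Implementation.** Lemma 1 applies to (4) with $m'=1$. By (7) and Pinsker's inequality, a successful estimate changes the action distribution by at most $\eta/(2H^2)$ in total variation. Including failures, $\hat\pi_\mu$ and $\pi_\mu$ differ by at most $\eta/H^2$ at every history. Coupling their trajectories yields
$$
|V^{\hat\pi_\mu}(P)-V^{\pi_\mu}(P)|\le\eta\quad\text{for all }P\in\mathcal P. \tag{8}
$$

Conditional on earlier rounds, $\pi_k$ is a fixed policy. Apply Theorem 1 with $\alpha=\eta/(4H^2)$ and failure probability $\delta/(2T)$. By (3) and a union bound, with probability at least $1-\delta$, all values $\widehat V^{\pi_k}(P)$ and all estimates in Step 3 are accurate within $\eta$. Assume this event.

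**Validity.** We have $V^{\pi_k,\mathrm{rob}}\ge\widehat V^{\pi_k,\mathrm{rob}}-\eta\ge\mathcal L_k$. For every policy $\pi$,
$$
\Phi(\mu_k)\ge V^\pi(\mu_k)\ge(1-\beta)V^{\pi,\mathrm{rob}}\ge V^{\pi,\mathrm{rob}}-\eta .
$$
Hence $V^{*,\mathrm{rob}}\le\Phi(\mu_k)+\eta\le\mathcal U_k$.

**Termination.** The entropy bonus and the nominal component of $\nu_k$ each contribute at most $\eta$. With (8), this gives
$$
V_\lambda^{\pi_{\mu_k}}(\nu_k)\le V^{\pi_{\mu_k}}(P^{(k)})+2\eta\le\widehat V^{\pi_k}(P^{(k)})+4\eta=\mathcal L_k+6\eta .
$$
Also $\Phi(\mu_k)\ge\mathcal U_k-3\eta$. By Lemma 2 and $M\gamma=\eta$,
$$
\Phi(\mu_{k+1})\le\Phi(\mu_k)-\gamma(\mathcal U_k-\mathcal L_k-10\eta).
$$
Each update with gap greater than $\varepsilon=11\eta$ therefore lowers $\Phi$ by more than $\gamma\eta$. Since $\Phi\in[0,2H]$, this cannot happen $T$ times.

**Cost.** A round samples $nH$ transitions and calls Lemma 1 at most $nH+1$ times. Executing the policy calls it $H$ times. The query bounds follow. ∎

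### A.3 Proof of Lemma 1

Build a tree below $h$ with $C$ independent successors for each node and action. Evaluate the recursion with sample means. There are at most $H(AC)^H$ node–action pairs.

By Hoeffding's inequality, outside an event of probability at most
$$
3m'H(AC)^H\exp\bigl(-C\xi^2/(18H^4\Lambda^2)\bigr),
$$
two properties hold for every pair and every $j$. The sample mean of $\ell W$ is within $\xi/(3H)$ of its expectation, and the sample mean of $\ell$ is at most $1+1/H$. The exceptional probability is at most $\delta$ for some $C$ polynomial in $H,A,\Lambda,1/\xi$ and $\log(2m'/\delta)$.

On the good event, the largest error $E_t$ at depth $t$ satisfies $E_H=0$ and $E_t\le\xi/(3H)+(1+1/H)E_{t+1}$. Thus $E_t\le e\xi/3<\xi$. ∎

### A.4 Proof of Lemma 2

If the model is drawn once from $\mu$, histories form an MDP whose transition density relative to $\mathring P$ is $Z_\mu(h,a,s')/Z_\mu(h)$. For every distribution $p$ over actions,
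$$
W_\mu(h)-\sum_ap(a)Q_\mu(h,a)-\lambda\,\mathrm{Ent}(p)=\lambda\,\mathrm{KL}(p\,\|\,\pi_\mu(\cdot\mid h)).
$$
Summing along a trajectory gives
$$
\Phi(\mu)-V_\lambda^\pi(\mu)=\lambda\,\mathbb E_{\pi,\mu}\sum_{t<H}\mathrm{KL}\bigl(\pi(\cdot\mid h_t)\,\|\,\pi_\mu(\cdot\mid h_t)\bigr). \tag{9}
$$
So $\Phi(\mu)=\max_\pi V^\pi_\lambda(\mu)$, with maximizer $\pi_\mu$. The same argument applies from any history. It shows that $W_\mu(h)$ and $Q_\mu(h,a)$ are maxima, over continuation policies, of posterior averages of regularized returns. These returns lie in $[0,2H]$.

Let $\mu'=(1-\gamma)\mu+\gamma\nu$. Its posterior at $h$ is a mixture of the posteriors of $\mu$ and $\nu$, with weight $w(h)=\gamma Z_\nu(h)/Z_{\mu'}(h)$ on the latter. Consequently
$$
|Q_{\mu'}(h,a)-Q_\mu(h,a)|\le2Hw(h).
$$
By (7), the divergence from $\pi_\mu$ to $\pi_{\mu'}$ at $h$ is at most $2H^2w(h)^2/\lambda^2$. Moreover,
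$$
\mathbb E_{\pi_\mu,\mu'}\,w(h_t)^2=\gamma^2\,\mathbb E_{\pi_\mu,\mathring P}\frac{Z_\nu(h_t)^2}{Z_{\mu'}(h_t)}\le\frac{\gamma^2\Lambda^H}{\beta},
$$
because $Z_{\mu'}\ge\beta$, $Z_\nu\le\Lambda^H$ and $Z_\nu$ has nominal mean one. Applying (9) to the prior $\mu'$ and the policy $\pi_\mu$ gives $\Phi(\mu')\le V_\lambda^{\pi_\mu}(\mu')+M\gamma^2$. Linearity in the prior completes the proof. ∎

### A.5 Proof of Corollary 1 (Thin sets)

We use the following form of the covering bound of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8).

**Lemma 3.** *There is an absolute constant $c$ with the following property. Let $\alpha\in(0,1]$, and let a class of $[0,1]$-valued functions have fat-shattering dimension at most $d$ at scale $\alpha/8$. Its restriction to any $n$ points can be partitioned into at most $\exp(c(1+d)\log^2(2n/\alpha))$ cells of $\ell_\infty$-diameter at most $\alpha$.*

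In an RMDP over $\Theta$, the likelihood ratio at site $i$ is a linear combination of $\theta_i(1),\dots,\theta_i(m)$ with nonnegative coefficients summing to $m$. Any $n$ transitions involve at most $nm$ coordinates. Applying Lemma 3 with diameter $\alpha/m$, we may take
$$
\log N(\alpha,n)\le c\bigl(1+d_\Theta(\alpha/(8m))\bigr)\log^2(2nm^2/\alpha).
$$
For $\alpha=\varepsilon/(44H^2)$, condition (3) then holds for some
$$
n\le(1+d)\log^2(2+d)\,(HAm\log(2/\delta)/\varepsilon)^{O(H)}.
$$
Theorems 1 and 2 give the two claims. ∎

### A.6 Proof of Theorem 3 (Planning dichotomy)

**Definitions and lemmas.** In the constructions below, actions have no effect unless stated otherwise. We allow real rewards and normalize them at the end.

A *coin* is a state carrying a site $i$, together with a set $E$ of outcomes. Outcomes in $E$ lead to one successor, called heads, and the others lead to tails. Its bias is $x(\theta)=\sum_{j\in E}\theta_i(j)$. Each coordinate $\theta_i(j)$ is the bias of a coin. Reversing a coin replaces $x$ by $1-x$.

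A *lottery* is a finite acyclic piece of an RMDP that ends with a payoff. We identify it with its expected payoff as a function of $\theta$.

A *counter* with gap $\zeta$ and error $\eta$ makes $k=\lceil2\zeta^{-2}\log(1/\eta)\rceil$ tosses. Its state records the numbers of tosses and heads so far. Each such state has its own coin, so at most $k^2$ coins are used. Given a level $p$, it exits *high* if the number of heads is at least $k(p+\zeta/2)$, and *low* otherwise. By comparison with a binomial variable and Hoeffding's inequality:

- if all biases are at most $p$, it exits high with probability at most $\eta$;
- if all biases are at least $p+\zeta$, it exits low with probability at most $\eta$.

Finally, consider injections $\varphi,\psi:[n]\to[2n]$. The pair is *merged* if the two ranges are equal and *split* if they are disjoint.

**Lemma 4 (Merging is hard to detect).** *Let $n\ge4$. If an algorithm reads at most $\sqrt n/2$ values of $\varphi$ and $\psi$, its output distributions on a uniform merged pair and on a uniform split pair differ by at most $1/3$ in total variation.*

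**Lemma 5 (Incompatible lotteries).** *Suppose $\Theta$ is neither rectangular nor thin. There are $\alpha\in(0,1/2]$ and $B\ge2$ with the following property. For every $\eta\in(0,1)$ and every $n$, there exist lotteries $F,G$, a point $z\in\Theta$ and $n$ further coins, with no site used twice, such that:*

1. *$F\ge0$, $G\ge0$ and $\max(F,G)\ge1$ throughout $\Theta$;*
2. *$G(z)\le\eta$;*
3. *$\{\theta\in\Theta:F(\theta)\le\eta\}$ $\alpha$-shatters the biases of the $n$ coins.*

*The payoffs lie in $[-B,B]$, and the sizes of $F$ and $G$ are bounded independently of $n$.*

**Thin sets are scalable.** Apply Corollary 1 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2H)$, and execute the returned policy.

**Rectangular sets are scalable.** Let $J$ be the set of sites in use, and let $Y_i$ be the closed convex hull of $\{\theta_i:\theta\in\Theta\}$. At a pair $(t,s)$ carrying site $i$, define
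$$
X_{a,j}=r_t(s,a)+\mathbb E_{s'\sim K_{t,j}(\cdot\mid s,a)}W_{t+1}(s'),\qquad
W_t(s)=\max_{p\in\Delta_A}\min_{y\in Y_i}\sum_{a,j}p_ay_jX_{a,j}.
$$
Use the ordinary Bellman backup elsewhere, with $W_H=0$. The maximin policy earns at least $W_0(s_0)$ under every $\theta$. By the minimax theorem at each state and backward induction, some $y^*\in\prod_{i\in J}Y_i$ holds every policy to at most $W_0(s_0)$.

A trajectory visits each site at most once, so $V^\pi$ is affine in each $y_i$ separately. Its minimum over the product is therefore attained at an extreme point. By (1), this product is the convex hull of the closure of the projection of $\Theta$ onto $J$. Its extreme points belong to that closure. Continuity gives $V^{\pi,\mathrm{rob}}\le V^\pi(P_{y^*})\le W_0(s_0)$, and hence $V^{*,\mathrm{rob}}=W_0(s_0)$.

Lemma 1 applies with $\ell_{h,a,j}=K_{t,j}/\mathring P_t\le m$. At each step, estimate $X$ within $\varepsilon/(4H)$ with failure probability $\varepsilon/(2H^2)$, and play the maximin distribution of the estimate. Against every $y\in Y_i$, the expected one-step loss relative to $W_t(s)$ is at most $\varepsilon/H$. The resulting policy is $\varepsilon$-optimal.

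**All other sets are hard.** Take $\alpha,B$ from Lemma 5. For the rest of this proof, set
$$
\zeta=\alpha/2,\qquad\eta=\zeta/(50B),\qquad\Delta=\zeta/30 .
$$

*Step 1: three switches.* Lemma 5 supplies arbitrarily many coins. Reverse some of them so that all satisfy $x(z)\ge1/2$; this preserves shattering. By the pigeonhole principle, we can keep a fixed fraction of the coins with two further properties:

- Their thresholds lie within $\alpha/2$ of a common value $\tau$. They are therefore shattered around $\tau$ with margin $\zeta$.
- Either all satisfy $x(z)\ge\tau$, or all satisfy $x(z)<\tau$.

Use a bounded number of these coins to build three counters with gap $\zeta$ and error $\eta$. In the first case use level $\tau-\zeta$ and call the low exit *on*. In the second case use level $\tau$ and call the high exit *on*. We call the counters switches $0,1,2$, and write $y_0,y_1,y_2$ for their probabilities of exiting on.

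Keep $2n$ further coins, with biases $x_1,\dots,x_{2n}$. At $z$ we have
$$
G\le\eta,\qquad y_0,y_1,y_2\le\eta,\qquad x_l\ge\tfrac12\ \text{ for all }l. \tag{10}
$$
For every split pair $(\varphi,\psi)$, shattering provides $\theta^*\in\Theta$ at which
$$
F\le\eta,\qquad y_0,y_1,y_2\ge1-\eta,\qquad x_{\varphi(l)}\ge\tau+\zeta,\qquad x_{\psi(l)}\le\tau-\zeta\ \text{ for all }l. \tag{11}
$$

*Step 2: the RMDP.* Given a merged or split pair, connect the components as follows.

- At the root, the agent either *quits*, with payoff $-\Delta/2$, or *plays*.
- Playing leads with probability $1/3$ to a uniformly random state among $u_1,\dots,u_n$, and with probability $2/3$ to switch $0$.
- If switch $0$ exits off, the process enters $G$. If it exits on, the process enters $F$ with probability $1/2$, and otherwise moves to a uniformly random state among $v_1,\dots,v_n$.
- State $u_l$ leads to coin $\varphi(l)$, and $v_l$ leads to coin $\psi(l)$. Tails ends the episode with payoff $0$. Heads leads to a common decision state $D$.
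- Both actions at $D$ have reward $-1/2$. Action $a_F$ leads to switch $1$ with probability $1/2$ and otherwise ends the episode. Action $a_G$ leads to switch $2$.
- Switch $1$ enters $F$ when on and pays $1$ when off. Switch $2$ pays $1$ when on and enters $G$ when off.

There is one copy of each of $F$ and $G$, so no site is used twice. The graph is acyclic. After adding a bounded number of delay states and an absorbing zero-reward state, each site occurs at a single time and all episodes have a common length $H_0$. There are at most $4n+S_0$ states, and neither $H_0$ nor $S_0$ depends on $n$.

The two action values at $D$ are
$$
Q_F=\tfrac12\bigl(y_1F+(1-y_1)\bigr)-\tfrac12,\qquad Q_G=y_2+(1-y_2)G-\tfrac12 .
$$
Both lie in $[-1/2,B]$. In Steps 3 and 4, $V(\theta)$ denotes the value of a policy conditional on playing.

*Step 3: for a merged pair, playing guarantees at least $0$.* At $D$, choose $a_F$ after visiting a state $u_l$, and $a_G$ after visiting a state $v_l$. Let $\bar x\in[0,1]$ be the average bias over the common range of $\varphi$ and $\psi$. For every $\theta$,
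$$
3V(\theta)=\bar x\,(Q_F+y_0Q_G)+y_0F+2(1-y_0)G .
$$
If $G\ge1$, then $Q_G\ge1/2$, and so
$$
3V\ge-\tfrac12(1-y_0)+2(1-y_0)\ge0 .
$$
If $F\ge1$, then $Q_F\ge0$, and so
$$
3V\ge-\tfrac12y_0+y_0\ge0 .
$$
By Lemma 5, one of these cases holds at every $\theta\in\Theta$.

*Step 4: for a split pair, playing guarantees at most $-\Delta$.* Fix any policy. Let $p_l$ be its probability of choosing $a_G$, given that it reaches $D$ through $u_l$. This probability does not depend on $\theta$, because the route contains only one uncertain transition and its outcome is fixed by the conditioning. Let $p$ be the average of the $p_l$.

At $z$, (10) gives $Q_F\le\eta B$ and $Q_G\le-1/2+\eta B$. The routes through the $u_l$ contribute at most $-p/4+\eta B$ to $3V(z)$. The on exit of switch $0$ contributes at most $2\eta B$, and its off exit at most $2\eta\le\eta B$. Thus
$$
3V(z)\le-p/4+4\eta B. \tag{12}
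$$

At $\theta^*$, (11) gives $Q_F\le-1/2+\eta B$ and $Q_G\le1/2+\eta B$. The contributions to $3V(\theta^*)$ are bounded as follows.

| Route | Upper bound |
|---|---|
| Through the states $u_l$ | $-(\tau+\zeta)/2+p+\eta B$ |
| Through the states $v_l$ | $(\tau-\zeta)/2+\eta B$ |
| From switch $0$ directly to $F$ | $\eta$ |
| From switch $0$ directly to $G$ | $2\eta B$ |

Summing gives
$$
3V(\theta^*)\le-\zeta+p+5\eta B. \tag{13}
$$
Averaging (12) and (13) with weights $4/5$ and $1/5$ eliminates $p$:
$$
3\min\{V(z),V(\theta^*)\}\le-\zeta/5+5\eta B=-3\Delta .
$$

*Step 5: counting queries.* The optimal robust value is at least $0$ for merged pairs and equals $-\Delta/2$ for split pairs. In either case, taking the wrong root action with probability $w$ loses at least $w\Delta/2$. A $\Delta/8$-optimal planner must therefore play with probability at least $3/4$ on every merged pair, and at most $1/4$ on every split pair. A value estimate with error at most $\Delta/8$ and success probability $3/4$ separates the cases equally well.

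Only the rows of $u_l$ and $v_l$ depend on the pair, and each reveals one value of $\varphi$ or $\psi$. By Lemma 4, more than $\sqrt n/2$ queries are needed.

Finally, replace every per-step reward $r$ by $(r+B)/(2B)\in[0,1]$ and set $\varepsilon_0=\Delta/(16B)$. Taking $n=\lfloor(S-S_0)/4\rfloor$ gives the bound $\sqrt S/5$ for all large $S$. ∎

### A.7 Proof of Lemma 4

Assume that the algorithm reads $q\le\sqrt n/2$ distinct entries. For a uniform split pair, each answer is uniform among the elements of $[2n]$ not yet seen. For a uniform merged pair, an answer repeats an earlier one with conditional probability at most $q/(n-q)$. Otherwise it is uniform among the unseen elements, by symmetry. The two runs can thus be coupled to agree except with probability $q^2/(n-q)\le1/3$. ∎

### A.8 Proof of Lemma 5

Choose a smallest $J$ for which (1) fails, so that $|J|\ge2$. Scale the vectors $c_i$ by a common positive factor and shift each by a constant. We may then assume $c_i\in[-1,1]^m$ and $\inf_\theta\langle c_i,\theta_i\rangle=0$. Fix $i_0\in J$ and set
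$$
f(\theta)=\langle c_{i_0},\theta_{i_0}\rangle,\qquad g(\theta)=\frac1{|J|-1}\sum_{i\in J\setminus\{i_0\}}\langle c_i,\theta_i\rangle .
$$
These are nonnegative lotteries on disjoint sites. We have $\inf f=0$, and $\inf g=0$ by the minimality of $J$. The failure of (1) gives $\kappa_0:=\inf\max(f,g)>0$.

**Case 1: for some $\alpha>0$, every set $\{f\le\kappa\}$ with $\kappa>0$ has infinite dimension at scale $\alpha$.** Take $F=f/\kappa_0$, $G=g/\kappa_0$ and $B=\max(2,1/\kappa_0)$. Choose $z$ with $g(z)\le\eta\kappa_0$. The set $\{F\le\eta\}$ shatters arbitrarily many coordinates, and each site has only $m$ of them. We can therefore choose $n$ shattered coordinates at distinct sites outside $J$.

**Case 2: there is no such $\alpha$.** Since $\Theta$ is not thin, we can fix $\alpha$ with $d_\Theta(\alpha)=\infty$. For some $\kappa>0$, the set $\Theta_0=\{f\le\kappa\}$ has finite dimension $d$ at scale $\alpha/32$. Take $G=f/\kappa$ and $B=\max(2,1/\kappa)$, and choose $z$ with $f(z)\le\eta\kappa$. Then $G>1$ outside $\Theta_0$. We now build a lottery $F$ that is at least $1$ on $\Theta_0$.

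Choose an integer $b$ so large that
$$
c(1+d)\log^2(8b/\alpha)<b\alpha^2/32,
$$
with $c$ from Lemma 3. Consider any $b$ coordinates $x_1,\dots,x_b$ and thresholds $\tau_l\in[0,1]$. Partition the restriction of $\Theta_0$ to these coordinates into cells of diameter $\alpha/4$ as in Lemma 3, and pick one point in each cell. For uniformly random signs $\sigma_l$, a given point satisfies $b^{-1}\sum_l\sigma_l(x_l-\tau_l)>\alpha/4$ with probability at most $e^{-b\alpha^2/32}$. By a union bound, some choice of signs satisfies
$$
\frac1b\sum_{l=1}^b\sigma_l\bigl(x_l(\theta)-\tau_l\bigr)\le\frac\alpha2\qquad\text{for all }\theta\in\Theta_0. \tag{14}
$$

When these coordinates have distinct sites, they define a *compound coin*. Choose $l$ uniformly. With equal probabilities, toss either the coin of bias $x_l$ or a fixed coin of bias $1-\tau_l$. Reverse the outcome if $\sigma_l=-1$. The resulting bias is
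$$
\frac12+\frac1{2b}\sum_l\sigma_l(x_l-\tau_l).
$$
By (14), it is at most $1/2+\alpha/4$ on $\Theta_0$. It is at least $1/2+\alpha/2$ whenever $\sigma_l(x_l-\tau_l)\ge\alpha$ for all $l$.

Now take a sufficiently large set of coordinates that $\Theta$ $\alpha$-shatters, at distinct sites other than $i_0$. Form compound coins from disjoint blocks of $b$ coordinates, using their shattering thresholds. From these, build a counter with level $1/2+\alpha/4$, gap $\alpha/4$ and error $\eta/2$. Let $F$ pay $0$ at the high exit and $2$ at the low exit. Its size does not depend on $n$.

On $\Theta_0$ we have $F\ge2(1-\eta/2)\ge1$, which proves property 1. Every $\theta$ that realizes the chosen signs on all blocks satisfies $F(\theta)\le\eta$. These parameters still $\alpha$-shatter the unused coordinates, and any $n$ of those give property 3. ∎

### A.9 Proof of Theorem 4 (Evaluation)

By the pigeonhole principle, $2n$ of the shattered coordinates share an outcome $j$ and have thresholds within $\alpha/2$ of a common $\tau$. They define coins at distinct sites, shattered around $\tau$ with margin $\alpha/2$.

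Let the root lead uniformly to $u_1,\dots,u_n,v_1,\dots,v_n$. State $u_l$ leads to coin $\varphi(l)$, and $v_l$ leads to coin $\psi(l)$. Tails leads to reward $1/2$. Heads leads to a state whose two actions have rewards $0$ and $1$. Let $\pi$ take the first action after a state $u_l$ and the second after a state $v_l$. Writing $\bar x_\varphi$ and $\bar x_\psi$ for the average biases on the two ranges,
$$
V^\pi(P_\theta)=\tfrac12+\tfrac14(\bar x_\psi-\bar x_\varphi).
$$
The robust value is $1/2$ for merged pairs and at most $1/2-\alpha/4$ for split pairs. Lemma 4 gives the lower bound. If $\Theta$ is not thin, then $n$ can be arbitrarily large for some fixed $\alpha$. The converse is Corollary 1. ∎

### A.10 Proof of Proposition 1

We use the dual-distance argument of Ben-Sasson et al. (2005). For a small absolute constant $c'>0$, some $8d\times d$ binary matrix has every $\lfloor c'd\rfloor$ rows linearly independent over $\mathbb F_2$. Indeed, a random matrix fails with probability at most $2^{-d}\sum_{1\le l\le c'd}\binom{8d}{l}<1$. Let $\Theta$ be its column space, read as the biases of $8d$ coins. Since $|\Theta|\le2^d$, its dimension is at most $d$ at every scale.

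Fix $y\in\{0,1\}^{8d}$. The agent may quit for reward $1/8$, or move to a uniformly random coin $l$ and receive reward $1$ if its outcome differs from $y_l$. The robust value of the second option is the relative Hamming distance from $y$ to $\Theta$. It is $0$ for $y\in\Theta$. For uniform $y$, it is at least $1/4$ with probability at least $1-(2/e)^d$, by Hoeffding's inequality.

A $1/32$-optimal planner quits with probability at least $3/4$ at distance $0$, and at most $1/4$ at distance $1/4$ or more. Each query reveals at most one bit of $y$. Any $\lfloor c'd\rfloor$ adaptively read distinct bits are independent and uniform, both for uniform $y\in\Theta$ and for uniform $y\in\{0,1\}^{8d}$. More than $\lfloor c'd\rfloor$ queries are therefore needed. ∎

### A.11 Proof of Corollary 2 (Examples)

Suppose $d$ coordinates are $\alpha$-shattered. Choosing the side of each threshold opposite to $\mathring\theta$ moves all $d$ coordinates by at least $\alpha$. This gives $d\le(\rho/\alpha)^p$ in example 1 and $d\le km$ in example 2. In example 3, averaging the shattering inequalities over the signs gives $d\alpha\le\rho\,\mathbb E\|\sum_l\pm\phi_{i_l}\|\le\rho\sqrt d$. All three sets are thin.

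In example 4, $d_\Theta(\rho')=\infty$. Also $\inf(x_1-x_2)=-2\rho'$, whereas $\inf x_1+\inf(-x_2)=-2(\rho+\rho')$. Thus (1) fails.

In example 5, any set of sites of total weight at most $2\rho$ can be varied freely, so the set is not thin. The sum $\sum_{i\in J}w_i(x_i-\frac12)$ is at least $-\rho$. The infima of its terms sum to $-\sum_{i\in J}\min(w_i/2,\rho)$, which is less than $-\rho$ for a sufficiently large finite $J$. Thus (1) fails again.

Theorem 3 now gives all five claims. ∎
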